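# Planar Lower Bounds for Boosted Mirror Descent with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Introduction.** Steinhardt and Huggins [18] treat conditional gradient, herding and a form of subgradient descent as one algorithm, boosted mirror descent (BMD). They prove an $O(1/T)$ rate when the proximal function is strongly convex, and cite a sparsity bound as evidence that the rate is optimal. That bound needs the dimension to grow with $T$, and it concerns one particular objective. It leaves open whether better weights help in low dimension or for other proximal functions, and whether strong convexity is needed.

We answer these questions in the worst case, assuming that best responses are extreme points. For *every* proximal function with a finite conjugate, in every dimension from two on, we determine the worst-case error of the dual algorithm over domains of a given diameter, up to an absolute constant. The hard instance is a trapezoid that depends on the horizon $T$. It defeats all nonnegative weights, even weights chosen with full knowledge of the instance. It follows that strong convexity is necessary for a worst-case $O(1/T)$ rate, and that the weights $\alpha_t=t$ are optimal up to a constant for every such proximal function.

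Trapezoids also determine the worst-case rate of herding in any norm. Finally, we ask what one fixed instance can force. A nonincreasing positive sequence is an eventual lower bound for Euclidean herding on some fixed planar set, for all weights, if and only if it is summable.

**Setup.** Let $X$ be a real normed space with $2\le\dim X<\infty$. Let $h$ on $X$ and $R$ on $X^*$ be closed, proper and convex, and assume that $f=R^*$ is finite everywhere. The goal is to minimize
$$L(u)=h(u)+f(u),$$
whose minimum we call $L_*$. Weights satisfy $\alpha_1>0$ and $\alpha_t\ge0$. We put $A_t=\sum_{s\le t}\alpha_s$, and for any sequence $(z_t)$ we write $\hat z_t=A_t^{-1}\sum_{s\le t}\alpha_sz_s$.

**Dual algorithm.** Suppose that $h$ has bounded domain. Starting from some $\theta_1$, dual boosted mirror descent (DBMD) repeats two steps:

1. $u_t\in\arg\min_u\, h(u)+\langle\theta_t,u\rangle$
2. $\theta_{t+1}\in\partial f(\hat u_t)$

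When $h$ is the indicator of a set, this is conditional gradient with step sizes $\alpha_t/A_t$.

A *run* is any execution in which each $u_t$ is an extreme point of the set of minimizers in step 1. The weights, $\theta_1$, the subgradients and the tie-breaking are otherwise unrestricted. Some such convention is needed, because a solution is itself a best response to the optimal $\theta$. Our lower bounds hold for every run, so they cover line search, adaptive rules and schedules tuned in hindsight. A step of size one simply starts a new, shorter run.

For a fixed $R$ and $D>0$, define
$$E_T=\sup_{h:\ \operatorname{diam}\operatorname{dom}h\le D}\ \ \inf_{\text{runs}}\ \big(L(\hat u_T)-L_*\big).$$
The instance is chosen first and the weights second. The relevant property of $R$ is the modulus of smoothness of its conjugate,
$$\omega(\tau)=\sup\{f(u+v)+f(u-v)-2f(u):\ u\in X,\ \|v\|\le\tau\}.$$
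Theorem 1 shows that $E_T$ is within an absolute constant factor of $T\,\omega(D/T)$.

**Primal algorithm.** Primal boosted mirror descent (PBMD) starts from $u_1\in\arg\min h$ and repeats:

1. $\theta_t\in\partial f(u_t)$
2. $u_{t+1}\in\arg\min_u\, h(u)+\langle\hat\theta_t,u\rangle$

In a run of PBMD, each $\theta_t$ is an extreme point of $\partial f(u_t)$. This algorithm is DBMD applied to the dual objective $R(\theta)+h^*(-\theta)$, so Theorem 1 also describes its dual error when $h^*$ is finite and $R$ has bounded domain. Its primal error needs a separate argument, which we give for quadratic $h$ in Theorem 3.

**Optimality.** The obstruction is visible in the trapezoid
$$Q=\operatorname{conv}\{(\pm1,0),\ (\pm2,1)\}.$$
Think of height as cost, with the solution at the origin. Only the lower vertices make progress, but each of them displaces the average horizontally. Once that displacement exceeds a threshold $\delta$, the best response is an upper vertex, since the upper edge is wider. Long steps are therefore paid for in height, and short steps need time of order $1/\delta$. The origin is an average of two vertices, so sparsity plays no part.

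**Discussion.** These are lower bounds for BMD, not for all methods with the same oracles. They do not apply to away steps or fully corrective steps. We have not optimized the constants. We also leave open whether one fixed instance, in some finite dimension above two, can force error $c/T$ at every $T$ against all weights.

**Related work.** The bounds of Jaggi [12], Lan [13] and Guzmán and Nemirovski [9] apply to broad classes of algorithms, but need the dimension to grow with $T$.

In fixed dimension, Canon and Cullum [4] and Wolfe [21] showed that zigzagging on a polytope can keep the error of exact line search above $T^{-1-\eta}$ infinitely often. Our trapezoid builds on their zigzag. Their bound depends on the step rule: in Wolfe's setting, under strict complementarity, prescribed steps achieve $O(T^{-2})$ [1, 20]. Halbey et al. [10] prove lower bounds of order $T^{-2}$ on strongly convex sets, for line search and short steps. Pokutta [17] gives conditions under which the error is $o(1/T)$.

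Two results do cover general step sizes. Harks [11] shows that for every prescribed positive, vanishing, nonsummable schedule, some trajectory on a planar quadratic problem has squared distance to the solution that is not $o(T^{-2})$. Nesterov [15] gives a nonsmooth planar example on which conditional gradient fails to converge. Our bounds reach order $1/T$ for smooth objectives, allow instance-dependent steps, and apply to each $R$ separately.

The upper bound in Theorem 1 is the usual conditional gradient argument [12, 15]. The upper bound in Theorem 4 follows the argument of Donahue et al. [7], who also showed that greedy convex approximation can fail in nonsmooth norms.

**$q$-herding.** Herding [19] is a case of conditional gradient [2]. Let $K$ be the compact convex hull of the feature vectors, and let $\bar\phi$ be the target. By *herding in the norm $\|\cdot\|$* we mean DBMD with $h$ the indicator of $K$ and $f(u)=\frac1p\|u-\bar\phi\|^p$, where $p>1$. The choice of $p$ only rescales $\theta_t$. The $\ell_p$ norm with $p\geq 2$ gives the $q$-herding of [18], where $1/p+1/q=1$.

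For bounded features, [18] states that the $p$-th power of the moment error is $O(1/T)$. The sharper bound $O(\sqrt{p/T})$ on the error itself is known, with matching lower bounds in high dimension [6, 14]. We show that $q$-herding is already this slow on four points in a plane, whatever the weights. For a general norm, the rate is set by the modulus of convexity of the dual norm,
$$\beta(\varepsilon)=\inf\Big\{1-\tfrac12\|\theta+\theta'\|_*:\ \|\theta\|_*,\|\theta'\|_*\le1,\ \|\theta-\theta'\|_*\ge\varepsilon\Big\}.$$

**Lower bound results.** The formal statements follow, with proofs in the Appendix. We begin with the dual algorithm.

**Theorem 1.** *Let $R^*$ be finite on $X$, where $2\le\dim X<\infty$. Fix $D>0$ and $T\ge1$.*

*(a) For every $\ell<T\,\omega(D/(64T))$ there is a function $h$, affine on a trapezoid of diameter at most $D$ and infinite elsewhere, such that every run of DBMD has $L(\hat u_t)-L_*\ge\ell$ for all $t\le T$.*

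*(b) Suppose that $\operatorname{dom}h$ has diameter at most $D$, that $\alpha_t=t$, and that $\theta_1\in\partial f(u_0)$ for some $u_0$ within distance $D$ of every point of $\operatorname{dom}h$. Then $L(\hat u_T)-L_*\le9T\,\omega(D/T)$.*

*Consequently*
$$2^{-12}\,T\,\omega(D/T)\ \le\ E_T\ \le\ 9\,T\,\omega(D/T).$$

Part (b) includes the initialization of [18], with $u_0=0$ and $D=2\sup_{u\in\operatorname{dom}h}\|u\|$. The next statement is a converse to Theorem 3 and Corollary 4 of that paper.

**Corollary 2.** *In the setting of Theorem 1, let $\mu\in[0,\infty]$ be the best strong convexity constant of $R$ with respect to $\|\cdot\|_*$. Then*
$$2^{-12}\frac{D^2}{\mu}\ \le\ \liminf_{T\to\infty}TE_T\ \le\ \sup_T\,TE_T\ \le\ 9\frac{D^2}{\mu}.$$
*In particular, if $E_T=O(1/T)$ along even one subsequence, then $R$ is strongly convex.*

For the primal algorithm we have:

**Theorem 3.** *For each $T$ there is a function $f$ on the Euclidean plane, $2$-Lipschitz and equal to a maximum of four affine functions, with the following property. For $h=\frac12\|\cdot\|_2^2$, every run of PBMD has $L(\hat u_T)-L_*\ge c/T$, where $c>0$ is an absolute constant.*

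For herding we have:

**Theorem 4.** *Consider herding in any norm on $X$, where $2\le\dim X<\infty$, with $\bar\phi\in K$ and $\|u-\bar\phi\|\le1$ on $K$. Let $0<\varepsilon\le1$.*

*(a) There are a trapezoid $K$ and a target $\bar\phi$ such that every run has $\|\hat u_T-\bar\phi\|\ge\varepsilon/600$ whenever $T\beta(\varepsilon)\le1/8$.*

*(b) For every such $K$ and $\bar\phi$, the weights $\alpha_t=1$ give $\|\hat u_T-\bar\phi\|\le2\varepsilon$ whenever $T\beta(\varepsilon)\ge1$.*

**Corollary 5.** *Let $2\le p<\infty$. Over the instances of Theorem 4 in $\ell_p^n$, the worst-case error of $q$-herding after $T$ steps, with the best weights for each instance, is $\Theta(\min\{1,\sqrt{p/T}\})$. The constants are absolute and hold for every $n\ge2$.*

The last result concerns a single instance for all horizons.

**Theorem 6.** *Let $f(u)=\frac12\|u-\bar\phi\|_2^2$ on $\mathbb R^2$, and let $h$ be the indicator of a nonempty compact convex set $K$.*

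*(a) If $\varepsilon_1\ge\varepsilon_2\ge\dots>0$ and $\sum_T\varepsilon_T<\infty$, there are $K$, $\bar\phi\in K$ and $T_0$ such that every run has $L(\hat u_T)-L_*\ge\varepsilon_T$ for all $T\ge T_0$.*

*(b) For every $K$ and every $\bar\phi\in\mathbb R^2$, every run with $\alpha_t=t$ has $\sum_T\big(L(\hat u_T)-L_*\big)<\infty$.*

Thus one planar set can hold all weights to $1/(T\log^{1.01}T)$ for all large $T$, and none can hold them to $1/(T\log T)$. The set in (a) generally needs infinitely many extreme points, since Euclidean herding on a finite set has squared error $O(T^{-2})$ [8].

## Appendix: Proofs

Comparing vertices gives the following fact, which we use repeatedly:
$$\text{if } |s|>s', \text{ every vertex of } Q \text{ that minimizes } sx+s'y \text{ has } y=1. \tag{1}$$
Indeed, the best lower vertex has value $-|s|$, and the best upper vertex has value $-2|s|+s'$.

All of the lower bounds rest on one lemma.

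**Lemma 7.** *Let $1\le|x_t|\le2$, and put $X_t=\sum_{s\le t}\alpha_sx_s$ and $X_0=0$. For every $I\subseteq\{1,\dots,T\}$,*
$$A_T\le|X_T|+3\sum_{t\in I}\alpha_t+2\sum_{t\le T,\ t\notin I}|X_{t-1}|. \tag{2}$$
*In particular, suppose that each $(x_t,y_t)$ is a vertex of $Q$, and that $y_t=1$ whenever $t\ge2$ and $|\hat x_{t-1}|>\delta$. Then for every $t$,*
$$|\hat x_t|+3\hat y_t\ge1-2(t-1)\delta. \tag{3}$$

*Proof.* The triangle inequality gives two bounds at every step:
$$|X_t|-|X_{t-1}|\ge\alpha_t-3\alpha_t,\qquad |X_t|-|X_{t-1}|\ge\alpha_t-2|X_{t-1}|.$$
Use the first for $t\in I$ and the second for $t\notin I$, and sum. This proves (2).

For (3), take $I=\{t:y_t=1\}$. Each $t\notin I$ with $2\le t\le T$ has $|X_{t-1}|\le\delta A_T$. Divide (2) by $A_T$. □

We also need three standard properties of $\omega$.

**Lemma 8.** *(i) $\omega(k\tau)\le k^2\omega(\tau)$ for every positive integer $k$.*

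*(ii) If $\theta\in\partial f(u)$, then $f(u+v)\le f(u)+\langle\theta,v\rangle+\omega(\|v\|)$.*

*(iii) With $\mu$ as in Corollary 2, $\lim_{\tau\to0}\omega(\tau)/\tau^2=\sup_{\tau>0}\omega(\tau)/\tau^2=1/\mu$.*

*Proof.* (i) The second difference at $u$ with step $kv$ is the sum, over $|j|<k$, of $k-|j|$ times the second difference at $u+jv$ with step $v$. These coefficients sum to $k^2$.

(ii) Combine the definition of $\omega$ with $f(u-v)\ge f(u)-\langle\theta,v\rangle$.

(iii) By (i), $\omega(\tau_0)\le\lceil\tau_0/\tau\rceil^2\omega(\tau)$, so the limit equals the supremum. For $0<\nu<\infty$, the closed convex function $R$ is $\nu$-strongly convex exactly when
$$R(\bar\theta+\zeta)+R(\bar\theta-\zeta)\ge2R(\bar\theta)+\nu\|\zeta\|_*^2\quad\text{for all }\bar\theta,\zeta.$$
If this holds, choose $\bar\theta\pm\zeta\in\partial f(u\pm v)$. Then
$$f(u+v)+f(u-v)\le2\langle\bar\theta,u\rangle-2R(\bar\theta)+2\langle\zeta,v\rangle-\nu\|\zeta\|_*^2\le2f(u)+\|v\|^2/\nu.$$
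Conversely, if $\omega(\tau)\le\tau^2/\nu$ for all $\tau$, Fenchel's inequality gives
$$R(\bar\theta+\zeta)+R(\bar\theta-\zeta)\ge2\langle\bar\theta,u\rangle-2f(u)+2\langle\zeta,v\rangle-\|v\|^2/\nu.$$
Maximizing over $u$ and $v$ gives $\nu$-strong convexity. □

*Proof of Theorem 1(a).* We may assume $\ell>0$. Put
$$a=D/4,\qquad\delta=1/(16T),\qquad\tau=a\delta=D/(64T).$$
Second differences of a convex function increase with the step length. So there are a point $z$ and a unit vector $d$ with
$$\kappa:=f(z+\tau d)+f(z-\tau d)-2f(z)>\ell/T.$$
Define
$$\lambda=\frac{f(z+\tau d)-f(z-\tau d)}{2\delta},\qquad\gamma=\frac{\kappa}{2\delta}=8T\kappa,\qquad\varphi(x)=f(z+axd)-f(z)-\lambda x.$$
The function $\varphi$ is convex, with $\varphi(0)=0$ and $\varphi(\pm\delta)=\gamma\delta$. Hence $\varphi(x)\ge\gamma|x|$ for $|x|\ge\delta$, and $\varphi(x)\ge-\gamma|x|$ for $|x|\le\delta$. In both cases
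$$\varphi(x)\ge\gamma(|x|-2\delta). \tag{4}$$

Let $e$ be a unit vector independent of $d$. Let $G$ be a Lipschitz constant for $f$ on the ball of radius $2D$ about $z$. Choose $\eta\in(0,a]$ so small that
$$G\eta(1+2/\delta)<\gamma/4\qquad\text{and}\qquad G\eta\le T\kappa-\ell.$$
For $(x,y)\in Q$ put
$$u(x,y)=z+axd+\eta ye,\qquad h(u(x,y))=-f(z)-\lambda x+\tfrac34\gamma y,$$
and let $h=\infty$ elsewhere. The domain of $h$ is a trapezoid of diameter at most $D$. We have $L_*\le L(z)=0$ and
$$L(u(x,y))\ge\varphi(x)+\tfrac34\gamma y-G\eta. \tag{5}$$

In any run, $u_t=u(x_t,y_t)$ for a vertex $(x_t,y_t)$ of $Q$. For $t\ge2$ this vertex minimizes $sx+s'y$, where
$$s=a\langle\theta_t,d\rangle-\lambda,\qquad s'=\tfrac34\gamma+\eta\langle\theta_t,e\rangle\le\tfrac34\gamma+G\eta.$$
Write $(\hat x,\hat y)=(\hat x_{t-1},\hat y_{t-1})$, and suppose $|\hat x|>\delta$. Since $\theta_t$ is a subgradient at $u(\hat x,\hat y)$,
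$$s\hat x\ge f(u(\hat x,\hat y))-f(u(0,\hat y))-\lambda\hat x\ge\varphi(\hat x)-2G\eta\ge\gamma|\hat x|-2G\eta.$$
Therefore $|s|\ge\gamma-2G\eta/\delta>s'$, and (1) gives $y_t=1$.

So (3) applies. Combining it with (4) and (5), for $t\le T$ we get
$$L(\hat u_t)-L_*\ge\frac\gamma4\big(|\hat x_t|+3\hat y_t-8\delta\big)-G\eta\ge\frac\gamma4\big(1-2(T+3)\delta\big)-G\eta.$$
Since $2(T+3)\delta\le1/2$, this is at least $\gamma/8-G\eta=T\kappa-G\eta\ge\ell$. □

*Proof of Theorem 1(b).* Put $\rho_t=\alpha_t/A_t=2/(t+1)$ and $\hat u_0=u_0$. Let $u_*$ minimize $L$. By the choice of $u_t$ and the subgradient inequality,
$$h(u_t)+f(\hat u_{t-1})+\langle\theta_t,u_t-\hat u_{t-1}\rangle\le h(u_*)+f(\hat u_{t-1})+\langle\theta_t,u_*-\hat u_{t-1}\rangle\le L_*.$$
Convexity of $h$ and Lemma 8(ii) then give
$$A_t\big(L(\hat u_t)-L_*\big)\le A_{t-1}\big(L(\hat u_{t-1})-L_*\big)+A_t\,\omega(\rho_tD),$$
where the first term on the right is absent for $t=1$.

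For $t\le T$ we have $\lceil2T/(t+1)\rceil\le3T/(t+1)$. Lemma 8(i) therefore gives $A_t\,\omega(\rho_tD)\le\frac92T^2\omega(D/T)$. Sum over $t$ and divide by $A_T\ge T^2/2$.

The bounds on $E_T$ follow from (a), (b) and Lemma 8(i) with $k=64$. □

*Proof of Corollary 2.* Multiply the bounds on $E_T$ by $T$ and apply Lemma 8(iii). □

*Proof of Theorem 3.* Put $\varepsilon=1/(2\sqrt T)$ and $u_*=(0,\varepsilon)$. Define
$$\Theta=\{(x,\varepsilon(y-1)):(x,y)\in Q\},\qquad f(u)=\max_{\theta\in\Theta}\langle\theta,u-u_*\rangle.$$
This $f$ is $2$-Lipschitz. Since $-u_*\in\Theta=\partial f(u_*)$, the point $u_*$ minimizes $L$, and $L(u)-L_*\ge\frac12\|u-u_*\|_2^2$.

Write $\theta_t=(x_t,\varepsilon(y_t-1))$ with $(x_t,y_t)$ a vertex of $Q$, and set $(\hat x_0,\hat y_0)=(0,1)$. The updates are $u_1=0$ and $u_{t+1}=-\hat\theta_t$, so
$$u_t-u_*=-(\hat x_{t-1},\,\varepsilon\hat y_{t-1})\qquad(t\ge1). \tag{6}$$
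Hence $(x_t,y_t)$ minimizes $\hat x_{t-1}x+\varepsilon^2\hat y_{t-1}y$. By (1), $y_t=1$ whenever $|\hat x_{t-1}|>\varepsilon^2$. By (3), $|\hat x_t|+3\hat y_t\ge1/2$ for all $t\le T$.

Normalize $A_T=1$. Let $J=\{1\le t\le T:\hat y_{t-1}<1/12\}$, and let $w$ be the total weight of the indices outside $J$. Each $t\in J$ has $|\hat x_{t-1}|>1/4$, and hence $y_t=1$.

If $w\ge1/50$, then by (6) the second coordinate of $\hat u_T-u_*$ has magnitude at least $\varepsilon/600$.

Otherwise, let $t$ be the last index in $J$. Then
$$A_{t-1}\le A_{t-1}\hat y_{t-1}+w\le A_{t-1}/12+w,$$
and the weight after time $t$ is at most $w$. Thus $1-\alpha_t\le\frac{23}{11}w<\frac1{23}$. By (6), the first coordinate of $\hat u_T-u_*$ has magnitude at least $\frac{22}{23}\cdot\frac14-\frac2{23}>\frac17$.

In both cases $L(\hat u_T)-L_*\ge\frac12(\varepsilon/600)^2$, which has the form $c/T$. □

*Proof of Theorem 4.* Take $\bar\phi=0$ and write $\beta=\beta(\varepsilon)$. Nordlander's inequality [16] states that $\beta\le1-\sqrt{1-\varepsilon^2/4}$ in dimension at least two, so $\beta\le\varepsilon/4$. A functional $\theta$ *norms* $u$ if $\|\theta\|_*=1$ and $\langle\theta,u\rangle=\|u\|$. When $\hat u_{t-1}\ne0$, we may rescale $\theta_t$ so that it norms $\hat u_{t-1}$.

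(a) By compactness there are $\bar\theta$ and $\zeta$ with
$$\|\bar\theta\pm\zeta\|_*\le1,\qquad\|\zeta\|_*\ge\varepsilon/2,\qquad\|\bar\theta\|_*=1-\beta.$$
Every $u$ then satisfies
$$\|u\|\ge\langle\bar\theta,u\rangle+|\langle\zeta,u\rangle|. \tag{7}$$
Choose unit vectors $e$ and $d_0$ with $\langle\bar\theta,e\rangle=1-\beta$ and $\langle\zeta,d_0\rangle=\|\zeta\|_*$. By (7), $|\langle\zeta,e\rangle|\le\beta$. The vector
$$d=d_0-\frac{\langle\bar\theta,d_0\rangle}{1-\beta}\,e$$
satisfies $\|d\|\le2$, $\langle\bar\theta,d\rangle=0$ and $\langle\zeta,d\rangle\ge\varepsilon/2-\beta\ge\varepsilon/4$. In particular, $d$ and $e$ are independent.

Let $K$ be the image of $Q$ under $u(x,y)=\frac x5d+\frac{\varepsilon y}{50}e$. This trapezoid contains $0$ and lies in the unit ball. By (7), for $(x,y)\in Q$,
$$\|u(x,y)\|\ge\frac{\varepsilon|x|}{20}+(1-2\beta)\frac{\varepsilon y}{50}. \tag{8}$$

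Suppose that $\hat u_{t-1}=u(\hat x,\hat y)$ with $|\hat x|>2\beta$. The next vertex minimizes $sx+s'y$, where $s=\langle\theta_t,d\rangle/5$ and $s'=\varepsilon\langle\theta_t,e\rangle/50\le\varepsilon/50$. By (8),
$$s\hat x=\|\hat u_{t-1}\|-s'\hat y\ge\frac{\varepsilon|\hat x|}{20}-\frac{2\beta\varepsilon}{50}.$$
Hence $|s|\ge\varepsilon/20-\varepsilon/50>s'$, and (1) gives $y_t=1$.

Now (3) with $\delta=2\beta$ gives $|\hat x_T|+3\hat y_T\ge1/2$ whenever $T\beta\le1/8$. Since $\beta\le1/4$, (8) yields
$$\|\hat u_T\|\ge\frac{\varepsilon}{300}\big(|\hat x_T|+3\hat y_T\big)\ge\frac{\varepsilon}{600}.$$

(b) Put $S_t=u_1+\dots+u_t$. Suppose that $S=S_{t-1}$ has $\|S\|\ge\varepsilon/(2\beta)$. Let $\theta'$ norm $S_t$, and put $s=\|\theta'-\theta_t\|_*$. Since $0\in K$, we have $\langle\theta_t,u_t\rangle\le0$, and therefore
$$\|S_t\|\le\langle\theta',S\rangle+s.$$
If $s\le\varepsilon$, this is at most $\|S\|+\varepsilon$.

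If $s>\varepsilon$, apply the definition of $\beta$ to the pair $\theta_t$ and $\theta_t+\frac\varepsilon s(\theta'-\theta_t)$, and evaluate their midpoint at $S$. This gives
$$\frac{\varepsilon}{2s}\langle\theta'-\theta_t,S\rangle\le-\beta\|S\|.$$
So $\langle\theta',S\rangle\le\|S\|-s$, and $\|S_t\|\le\|S\|$.

No step increases the norm by more than $1$, so induction gives $\|S_T\|\le\varepsilon/(2\beta)+1+\varepsilon T$. For $T\beta\ge1$ we conclude that $\|\hat u_T\|\le\varepsilon/2+\beta+\varepsilon\le2\varepsilon$. □

*Proof of Corollary 5.* We claim that for $0<\varepsilon\le1$,
$$\frac{(q-1)\varepsilon^2}{8}\le\beta(\varepsilon)\le(q-1)\varepsilon^2.$$
The left inequality follows from the inequality of Ball, Carlen and Lieb [3] for $1<q\le2$:
$$\|\bar\theta\|_q^2+(q-1)\|\zeta\|_q^2\le\tfrac12\big(\|\bar\theta+\zeta\|_q^2+\|\bar\theta-\zeta\|_q^2\big).$$

For the right inequality, note that the coefficients $\binom q{2k}$ with $k\ge1$ are nonnegative and sum to $2^{q-1}-1\le q-1$. Hence
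$$\tfrac12\big((1+\varepsilon)^q+(1-\varepsilon)^q\big)\le1+(q-1)\varepsilon^2.$$
Put $b=(1+(q-1)\varepsilon^2)^{-1}\ge1/2$. The two vectors $b\,2^{-1/q}(1\pm\varepsilon,1\mp\varepsilon,0,\dots,0)$ lie in the unit ball of $\ell_q^n$. They are at distance $2b\varepsilon\ge\varepsilon$, and their midpoint has norm $b\ge1-(q-1)\varepsilon^2$. This proves the claim.

Recall that $q-1=1/(p-1)$. Apply Theorem 4(a) with $\varepsilon=\min\{1,\sqrt{(p-1)/(8T)}\}$. Apply Theorem 4(b) with $\varepsilon=\sqrt{8(p-1)/T}$ if this is at most $1$, and otherwise use the trivial bound $1$. □

For Theorem 6(a), we stack one trapezoid for each scale.

*Proof of Theorem 6(a).* For $k\ge0$ put
$$n_k=\#\{T:\varepsilon_T>4^{-k-1}/72\},\qquad\delta_k=(n_k+1)4^{-k}.$$
Exchanging sums gives $\sum_kn_k4^{-k}\le384\sum_T\varepsilon_T<\infty$. Choose $k_0$ with $\sum_{k\ge k_0}\delta_k\le1$, and put $w_k=1+\sum_{j\ge k}\delta_j$. Let $\bar\phi=0$, and let $K$ be the convex hull of the compact set
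$$\{(\pm1,0)\}\cup\{(\pm w_k,2^{-k}):k\ge k_0\}.$$
Every $u_t=(x_t,y_t)$ belongs to this set, so $1\le|x_t|\le2$. Also $L_*=0$.

Fix $k\ge k_0$ and $T\le4^k\delta_k$, and normalize $A_T=1$. Let $I=\{t\le T:y_t\ge2^{-k}\}$, so that $\sum_{t\in I}\alpha_t\le2^k\hat y_T$.

If $2\le t\le T$ and $t\notin I$, then $|x_t|\le w_{k+1}$. Comparing $u_t$ with the points $(\pm w_k,2^{-k})$ gives
$$-w_{k+1}|\hat x_{t-1}|\le\langle\hat u_{t-1},u_t\rangle\le-w_k|\hat x_{t-1}|+2^{-k}\hat y_{t-1}.$$
Since $w_k-w_{k+1}=\delta_k$, we obtain
$$|X_{t-1}|\le2^{-k}A_{t-1}\hat y_{t-1}/\delta_k\le2^{-k}\hat y_T/\delta_k.$$
Substituting in (2),
$$1\le|\hat x_T|+\big(3\cdot2^k+2T\,2^{-k}/\delta_k\big)\hat y_T\le|\hat x_T|+5\cdot2^k\hat y_T\le6\cdot2^k\|\hat u_T\|_2.$$
Thus $L(\hat u_T)\ge4^{-k}/72$ for all $T\le4^k\delta_k$.

Choose $T_0$ with $\varepsilon_{T_0}\le4^{-k_0}/72$. For each $T\ge T_0$ there is a $k\ge k_0$ with $4^{-k-1}/72<\varepsilon_T\le4^{-k}/72$. Monotonicity of $(\varepsilon_T)$ gives $T\le n_k\le4^k\delta_k$. Hence $L(\hat u_T)\ge\varepsilon_T$. □

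The converse charges the errors at each height to the growth of the width of $K$ at that height.

*Proof of Theorem 6(b).* Translate the minimizer to the origin, and let $r=\max_{u\in K}\|u\|_2$. Since $\sum_{T\ge t}\frac{2t}{T(T+1)}=2$, every nonnegative sequence satisfies
$$\sum_T\hat z_T=2\sum_tz_t. \tag{9}$$

*Interior target.* Here we use the argument of [5]. We have $\bar\phi=0$, and $K$ contains a disk of some radius $\sigma>0$ about $0$. The sums $S_t=A_t\hat u_t$ satisfy
$$\|S_t\|_2^2\le\|S_{t-1}\|_2^2-2t\sigma\|S_{t-1}\|_2+t^2r^2.$$
So the norm can increase only when $\|S_{t-1}\|_2\le tr^2/(2\sigma)$. By induction $\|S_t\|_2\le t(r+r^2/(2\sigma))$, and the errors are $O(T^{-2})$.

*Other targets.* Rotate so that $K\subseteq\{y\ge0\}$ and $\bar\phi=(0,-a)$ with $a\ge0$. With $u_t=(x_t,y_t)$,
$$L(\hat u_T)-L_*=\tfrac12\hat x_T^2+a\hat y_T+\tfrac12\hat y_T^2. \tag{10}$$
For $t\ge2$, the point $u_t$ minimizes $\hat x_{t-1}x+(a+\hat y_{t-1})y$ over $K$. Comparison with $0\in K$ shows that $\hat x_{t-1}x_t\le0$. By induction $|X_t|\le rt$, and hence
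$$|\hat x_t|\le2r/(t+1). \tag{11}$$
The first term of (10) is therefore summable.

For $z\ge0$ define
$$m_\pm(z)=\max\{\pm x:(x,y)\in K,\ y\le z\}.$$
These functions are concave and nondecreasing, with values in $[0,r]$. Put $m=m_++m_-$ and $\Delta(z)=m(z)-m(z/2)$. For $0<z_0<z_1$,
$$\int_{z_0}^{z_1}\frac{\Delta(z)}z\,dz=\int_{z_1/2}^{z_1}\frac{m(z)}z\,dz-\int_{z_0/2}^{z_0}\frac{m(z)}z\,dz.$$
It follows that
$$\int_0^\infty\frac{\Delta(z)}z\,dz\le2r\log2. \tag{12}$$

Fix $t\ge2$, and suppose $\hat x_{t-1}\le0$. The other sign is symmetric, with $m_-$ in place of $m_+$. The concave function
$$\psi(z)=|\hat x_{t-1}|\,m_+(z)-(a+\hat y_{t-1})z$$
is everywhere at most $\max_{(x,y)\in K}\big(|\hat x_{t-1}|x-(a+\hat y_{t-1})y\big)$. By the choice of $u_t$, it attains this value at $z=y_t$. So $\psi$ is nondecreasing on $[0,y_t]$. The inequality $\psi(z)\ge\psi(z/2)$ and (11) give
$$t\,z\,(a+\hat y_{t-1})\le4r\Delta(z)\qquad\text{for }0<z\le y_t. \tag{13}$$

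If $a>0$, then (12) and (13) give
$$\sum_{t\ge2}y_t=\int_0^\infty\#\{t\ge2:y_t>z\}\,dz\le\frac{4r}a\int_0^\infty\frac{\Delta(z)}z\,dz<\infty.$$
By (9), $\sum_T\hat y_T<\infty$, and (10) is summable.

If $a=0$, define the nonincreasing sequence
$$b_t=\sup_{s\ge\max\{t,2\}}\min\{y_s,\hat y_{s-1}\}.$$
By (13), $b_t>z>0$ implies $t\le4r\Delta(z)/z^2$. Hence
$$\sum_tb_t^2=\int_0^\infty2z\,\#\{t:b_t>z\}\,dz\le8r\int_0^\infty\frac{\Delta(z)}z\,dz<\infty.$$

We claim that $\hat y_t\le\hat b_t+2r/(t+1)$ for all $t$. This holds for $t=1$. For $t\ge2$, use
$$\hat y_t=\frac{t-1}{t+1}\hat y_{t-1}+\frac2{t+1}y_t.$$
If $y_t\le b_t$, the claim follows from the induction hypothesis. Otherwise $\hat y_{t-1}\le b_t\le\hat b_t$, and the claim follows from $y_t\le r$.

Finally, Jensen's inequality and (9) give $\sum_T(\hat b_T)^2\le2\sum_tb_t^2<\infty$. Therefore $\sum_T\hat y_T^2<\infty$, and (10) is summable in this case too. □
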